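\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}

\title{Fault Tolerant Stabilizability of Multi-Hop Control Networks\\ by a Dominant Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Multi-hop Control Network (MCN), a SISO linear plant exchanges data with its controller through two acyclic, periodically scheduled networks with weighted links. Di Benedetto, D'Innocenzo and Serra characterized when one choice of weights keeps a MCN controllable under every failure in a given set. We give a short self-contained proof of their theorem, under the two conventions that their proof also uses: plant controllability refers to the sampled plant, and the sensing network is connected in the absence of failures. The $j$-th link receives the weight $t^{2^j}$, where $t$ depends only on the number of links and on the moduli of the eigenvalues of the sampled plant. At each of these eigenvalues one surviving path outweighs all the others together, so no cancellation can occur. A formula and one geometric series replace the original iterative design.
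\end{abstract}

\section{Introduction}

Wireless control systems often send the same datum along several multi-hop routes, so that it still arrives when some links fail. This redundancy affects the dynamics. The routes may have different delays, and a node that adds up the copies acts as a filter. A zero of this filter can cancel a pole of the plant. Each failure changes the filter, while the link weights have to be fixed once and for all.

The main theorem of Di Benedetto, D'Innocenzo and Serra \cite[Theorem 2]{DDS} says that, for a SISO plant and acyclic networks, such cancellations can be avoided for all failures that leave a route from the controller to the actuator. In this paper we prove it by making one route dominate. If link number $j$ has weight $t^{2^j}$, the weights of distinct routes are distinct powers of $t$. For large $t$, the largest of any collection of distinct powers of $t$ far exceeds the sum of the others. Removing routes does not affect this property, so the failures need not be examined one by one.

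Section \ref{secRelated} compares the argument with earlier work. In Section \ref{secModel} we recall the model and compute the transfer function of a network, and in Section \ref{secStab} we find the uncontrollable modes of a MCN. These two sections replace the preliminary results of \cite{DDS}, none of which is assumed. The only outside result used to prove the theorem is the eigenvector test for controllability. In Section \ref{secFault} we prove the theorem and derive its versions for stabilizability, observability and detectability. Section \ref{secExample} gives an example.

\section{Related work}\label{secRelated}

The model and the theorem are due to \cite{DDS}. The proof given there selects a list of links, partitions the failure set accordingly, and perturbs the selected weights in reverse order. Each step requires finitely many inequalities $a+b\varepsilon\neq0$. The case $a=b=0$ is not treated, and Section \ref{secExample} shows that it can occur. The theory was continued in \cite{DDS13} and extended to MIMO plants in \cite{SDD12,DSD16}. We have seen only the abstracts of these three papers, so our comparison does not cover their proofs. Cancellations can also be avoided by changing the scheduling so that all paths have the same delay \cite{SDDopt}. Here the scheduling is given and arbitrary.

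The shortest alternative proof that we know is an adaptation of the argument of Koetter and M\'edard \cite{KM} for network codes that tolerate link failures. One attaches a non-zero polynomial in the weights to each failure and each plant eigenvalue, multiplies these polynomials, and searches for a positive point where the product does not vanish. The proof below needs no multivariate polynomials, no product over the failures and no search. It names the weights, and they do not depend on the failure set, the scheduling or the shape of the graph.

The ingredients are classical. The exponents $2^j$ are Kronecker's substitution, and the estimate is the one behind Cauchy's bound on the roots of a polynomial. Deterministic network codes that survive changes of topology were constructed over $\mathbb F_2(z)$ by Ho, Jaggi, Vyetrenko and Xia \cite{HJVX}; as we recall it, their general construction also separates monomials by exponents that are powers of two. Section \ref{secStab} is the familiar analysis of a series connection (see \cite{Gilbert}), and is the counterpart of \cite[Theorem 1]{DDS}. Our contribution is the use of these tools to obtain a direct proof with closed-form weights.

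\section{Modeling of MCNs}\label{secModel}

We use the model of \cite{DDS}.

\begin{definition}
A MCN is a tuple $\cN=(\mathcal P,\cG_\cR,\eta_\cR,\cG_\cO,\eta_\cO,\Delta)$ with the following components.
\begin{itemize}
\item $\mathcal P=(A,B,C)$ is a continuous-time SISO LTI plant of order at least one.
\item The controllability graph $\cG_\cR=(V_\cR,E_\cR,W_\cR)$ is a finite acyclic directed graph. It has a controller node $v_c$, an actuator node $v_u\neq v_c$, and link weights $W_\cR:E_\cR\to(0,\infty)$.
\item The scheduling $\eta_\cR:\{1,\dots,\Pi\}\to2^{E_\cR}$ lists the links that transmit in each slot of a period. A link $e$ appears in at most one slot, denoted by $s(e)$.
\item The observability graph $\cG_\cO$ and its scheduling $\eta_\cO$ are of the same kind, have the same period, and lead from the sensor to the controller.
\item Each slot lasts $\Delta$, so that a period lasts $T=\Pi\Delta$.
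\end{itemize}
\end{definition}

Let $\chi_\cR$ be the set of paths from $v_c$ to $v_u$ that use only scheduled links. We call $\cG_\cR$ \emph{jointly connected} by $\eta_\cR$ if $\chi_\cR\neq\varnothing$. The weight $W_\cR(\rho)$ of a path $\rho$ is the product of the weights of its links. Everything said about $\cG_\cR$ in this section applies also to $\cG_\cO$.

Data move as follows. During period $k$ the node $v_c$ holds the command $\tilde u(k)$. Every other node has one register, initially zero, for each incoming link, and its value is the sum of its registers. In slot $s(e)$ the register of $e$ is overwritten with $W_\cR(e)$ times the value that the tail of $e$ had at the start of that slot. The plant input $u(k)$ is the value of $v_u$ at the start of period $k$, and is held for that period.

\begin{proposition}\label{propG}
The transfer function from $\tilde u$ to $u$ is
\begin{equation}\label{eqG}
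G_\cR(z)=\sum_{\rho\in\chi_\cR}W_\cR(\rho)\,z^{-\delta(\rho)},
\end{equation}
where the delays $\delta(\rho)$ are integers in $[1,|E_\cR|]$ that do not depend on the weights.
\end{proposition}

\noindent\emph{Proof:} Let $r_e(k)$ be the value written on the scheduled link $e$ in period $k$. Put $\theta(e',e)=0$ if $s(e')<s(e)$, and $\theta(e',e)=1$ otherwise. If $e$ leaves $v_c$, then $r_e(k)=W_\cR(e)\tilde u(k)$. For the other links and for the actuator,
\[
r_e(k)=W_\cR(e)\sum_{e'\text{ entering the tail of }e}r_{e'}\bigl(k-\theta(e',e)\bigr),
\qquad
u(k)=\sum_{e\text{ entering }v_u}r_e(k-1),
\]
where the sums run over scheduled links. Substitute repeatedly in the expression for $u(k)$. Since the graph is acyclic the process ends, and it leaves one term $W_\cR(\rho)\tilde u(k-\delta(\rho))$ for each $\rho\in\chi_\cR$. Here $\delta(\rho)$ is $1$ plus the sum of $\theta$ over the pairs of consecutive links of $\rho$, so it lies between $1$ and the length of $\rho$. $\blacksquare$

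\medskip
The weights are positive, so $G_\cR\not\equiv0$ exactly when $\cG_\cR$ is jointly connected. In that case write $G_\cR(z)=\sum_{d=1}^{D}\gamma_\cR(d)z^{-d}$ with $\gamma_\cR(D)\neq0$. As in \cite{DDSlink}, the network block is a realization of order $D$, that is, a minimal one. We take the shift register $(S_\cR,H_\cR,\gamma_\cR)$ that stores the last $D$ inputs. Thus $H_\cR=(1,0,\dots,0)^\top$, the output row is $\gamma_\cR=(\gamma_\cR(1),\dots,\gamma_\cR(D))$, and $S_\cR$ is the nilpotent matrix with
\[
(a_1,\dots,a_D)S_\cR=(a_2,\dots,a_D,0).
\]
If $G_\cR\equiv0$, the block has no state.

The plant block is the sampled system $(A_T,B_T,C)$, where $A_T=e^{AT}$ and $B_T=\int_0^Te^{A\tau}B\,d\tau$. Its transfer function is $P_T(z)=C(zI-A_T)^{-1}B_T$. The matrix $A_T$ is invertible, and $P_T(0)=-CA_T^{-1}B_T$. The dynamics of $\cN$ is the series connection of the blocks $G_\cR$, $P_T$, $G_\cO$, in this order:
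\begin{equation}\label{eqN}
\begin{aligned}
x_\cR(k+1)&=S_\cR x_\cR(k)+H_\cR\tilde u(k),\\
x(k+1)&=A_Tx(k)+B_T\gamma_\cR x_\cR(k),\\
x_\cO(k+1)&=S_\cO x_\cO(k)+H_\cO Cx(k),
\end{aligned}
\end{equation}
with output $\gamma_\cO x_\cO(k)$.

\section{Stabilizability of MCNs}\label{secStab}

We call $\cN$ controllable, stabilizable, observable or detectable when \eqref{eqN} is. Controllability means, as in \cite{DDS}, that every state is reachable. An \emph{uncontrollable mode} of a pair $(\Phi,\Gamma)$ is a number $p\in\mathbb C$ such that $w\Phi=pw$ and $w\Gamma=0$ for some complex row $w\neq0$. The eigenvector test \cite{Hautus} states that a discrete-time pair is controllable if and only if it has no uncontrollable mode, and stabilizable if and only if it has none with $|p|\geq1$.

\begin{theorem}\label{thModes}
For any MCN $\cN$ the following hold.
\begin{enumerate}
\item[(a)] A number $p\neq0$ is an uncontrollable mode of $\cN$ if and only if it is an uncontrollable mode of $(A_T,B_T)$, or an eigenvalue of $A_T$ with $G_\cR(p)=0$.
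\item[(b)] If $G_\cR\not\equiv0$, then $0$ is an uncontrollable mode of $\cN$ if and only if $G_\cO\not\equiv0$ and $P_T(0)=0$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof:} For the system \eqref{eqN} and a row $w=(a,b,c)$, the equations of the test are
\[
c(pI-S_\cO)=0,\qquad b(pI-A_T)=c_1C,\qquad a(pI-S_\cR)=(bB_T)\gamma_\cR,\qquad aH_\cR=0,
\]
where $c_1=cH_\cO$ is the first entry of $c$. If a block has no state, its row is absent and its products are zero.

(a) For $p\neq0$ the first equation gives $c=0$, and the third gives $a=(bB_T)\gamma_\cR(pI-S_\cR)^{-1}$. The other two become $bA_T=pb$ and $(bB_T)G_\cR(p)=0$. Moreover $w\neq0$ if and only if $b\neq0$. This is the claim.

(b) For $p=0$ the first two equations say that $c=(c_1,0,\dots,0)$ and $b=-c_1CA_T^{-1}$, whence $bB_T=c_1P_T(0)$. The third reads $-(a_2,\dots,a_D,0)=(bB_T)\gamma_\cR$, and the fourth reads $a_1=0$. Since $\gamma_\cR(D)\neq0$, these two are equivalent to $bB_T=0$ and $a=0$. So a solution $w\neq0$ exists exactly when we can take $c_1\neq0$ with $c_1P_T(0)=0$. $\blacksquare$

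\section{Fault tolerant stabilizability of MCNs}\label{secFault}

\begin{definition}
A failure is a set of links $f\subseteq E_\cR\cup E_\cO$. Deleting these links from the schedulings gives $\eta^f_\cR$, $\eta^f_\cO$ and the faulty MCN $\cN_f$, with path set $\chi^f_\cR$ and network transfer functions $G^f_\cR$, $G^f_\cO$. A faulty set $\cF$ is any family of failures with $\varnothing\in\cF$.
\end{definition}

Number the links of $E_\cR$ as $e_0,\dots,e_{m-1}$, in any order. Take $\kappa\geq1$ such that $\kappa^{-1}\leq|p|\leq\kappa$ for every eigenvalue $p$ of the invertible matrix $A_T$, and set
\begin{equation}\label{eqW}
\bar W_\cR(e_j)=t^{2^j},\qquad t=1+\kappa^m.
\end{equation}

\begin{theorem}\label{thMain}
Let $\cN$ be a MCN in which $\cG_\cO$ is jointly connected by $\eta_\cO$, and let $\cF$ be a faulty set. Some weight function on $E_\cR$ makes $\cN_f$ controllable for all $f\in\cF$ if and only if:
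\begin{enumerate}
\item $(A_T,B_T)$ is controllable;
\item $\cG_\cR$ is jointly connected by $\eta^f_\cR$ for all $f\in\cF$;
\item $P_T(0)\neq0$.
\end{enumerate}
In that case \eqref{eqW} is such a weight function.
\end{theorem}

\noindent\emph{Proof:} (\textbf{Sufficiency}) Use the weights \eqref{eqW} and let $f\in\cF$. By Theorem \ref{thModes} and Conditions 1--3, it is enough to show that $G^f_\cR(p)\neq0$ for every eigenvalue $p$ of $A_T$.

A path $\rho$ has weight $t^{n(\rho)}$, where $n(\rho)=\sum_{e_j\in\rho}2^j$. The binary digits of $n(\rho)$ list the links of $\rho$, so distinct paths have distinct exponents. Let $\sigma$ be the path with the largest exponent in the non-empty set $\chi^f_\cR$. Divide \eqref{eqG} by the term of $\sigma$. Since two delays differ by less than $m$,
\begin{equation}\label{eqKey}
\left|\frac{G^f_\cR(p)}{t^{n(\sigma)}p^{-\delta(\sigma)}}-1\right|
\;\leq\;\kappa^m\sum_{\rho\in\chi^f_\cR\setminus\{\sigma\}}t^{\,n(\rho)-n(\sigma)}
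\;<\;\kappa^m\sum_{i=1}^{\infty}t^{-i}
\;=\;\frac{\kappa^m}{t-1}\;=\;1 .
\end{equation}
Hence $G^f_\cR(p)\neq0$.

(\textbf{Necessity}) Fix any weights. The eigenvalues of $A_T$ are non-zero. If Condition 1 fails, Theorem \ref{thModes}(a) gives an uncontrollable mode of $\cN_\varnothing$. If Condition 2 fails at $f$, then $G^f_\cR\equiv0$, and Theorem \ref{thModes}(a) gives an uncontrollable mode of $\cN_f$. If Condition 2 holds and Condition 3 fails, Theorem \ref{thModes}(b) gives an uncontrollable mode of $\cN_\varnothing$. $\blacksquare$

\medskip
Theorem \ref{thMain} is \cite[Theorem 2]{DDS}, with two conventions of that paper made explicit.

First, Condition 1 is printed there for $(A,B)$, and is used as controllability of the sampled block. The two are equivalent if no two eigenvalues of $A$ differ by a non-zero integer multiple of $2\pi\mathrm i/T$ \cite{KHN}. Without this proviso the printed form is false for the sampled state model. Indeed, the controllable oscillator $1/(s^2+1)$ with $T=\pi$ has $P_T(z)=2/(z+1)$, which has no zeros, but $A_T=-I$ and no network can make it controllable. If one prefers to take as plant block a minimal realization of a non-zero $P_T(z)$, our proof applies unchanged, since it uses only that the state matrix of the block is invertible.

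Second, the necessity of Condition 3 rests, there as here, on the pole of $G_\cO$ at the origin. This is the only use of the hypothesis on $\cG_\cO$, and failures in $\cF$ are allowed to disconnect that graph. If $\cG_\cO$ is not jointly connected even without failures, the same proof gives the theorem with Condition 3 deleted.

The weights \eqref{eqW} are very large. The distinct exponents also give weights of any desired size, although no longer in closed form.

\begin{corollary}\label{corNear}
Assume Conditions 1--3 of Theorem \ref{thMain}, and let $W_0$ be any positive weight function on $E_\cR$. For all but finitely many $t>0$, the weights $W_0(e_j)\,t^{2^j}$ make $\cN_f$ controllable for all $f\in\cF$. In particular, suitable weights exist arbitrarily close to $W_0$.
\end{corollary}

\noindent\emph{Proof:} For each of the finitely many pairs $(f,p)$, the value $G^f_\cR(p)=\sum_{\rho\in\chi_\cR^f} W_0(\rho)p^{-\delta(\rho)}t^{n(\rho)}$ is a polynomial in $t$. It is non-zero because its exponents are distinct. Avoid the roots of these polynomials and apply Theorem \ref{thModes}. For the last claim take $t$ close to $1$. $\blacksquare$

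\medskip
Stabilizability involves only the modes with $|p|\geq1$. So Theorem \ref{thModes}(a) and \eqref{eqKey} give the following.

\begin{corollary}\label{corStab}
Let $\cN$ be a MCN and $\cF$ a faulty set. Some weight function on $E_\cR$ makes $\cN_f$ stabilizable for all $f\in\cF$ if and only if:
\begin{enumerate}
\item $(A_T,B_T)$ is stabilizable;
\item either all eigenvalues of $A_T$ satisfy $|p|<1$, or $\cG_\cR$ is jointly connected by $\eta^f_\cR$ for all $f\in\cF$.
\end{enumerate}
In that case \eqref{eqW} is such a weight function.
\end{corollary}

The first alternative in Condition 2, that of a plant which is already stable, is omitted in \cite{DDS}.

Transposing \eqref{eqN} reverses the order of the blocks and preserves their transfer functions. The transposed network blocks are still minimal, hence similar to shift registers. Duality therefore gives:

\begin{corollary}
Theorem \ref{thMain} and Corollaries \ref{corNear} and \ref{corStab} remain true when $\cR$ and $\cO$ are exchanged throughout, $(A_T,B_T)$ is replaced by $(C,A_T)$, and ``controllable'' and ``stabilizable'' are replaced by ``observable'' and ``detectable''.
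\end{corollary}

\section{Example: a MCN with two cancellations}\label{secExample}

Take the plant $1/(s^2+1)$ in a minimal realization, with $\Pi=1$ and $T=\pi/2$. Then $P_T(z)=(z+1)/(z^2+1)$, the sampled plant is controllable, and its eigenvalues are $\pm\mathrm i$. Let $\cG_\cO$ be a single link. In $\cG_\cR$, join $v_c$ to a relay $v$ by a path $e_0,e_1,e_2$ and by a direct link $e_3$. Join $v$ to $v_u$ by a path $e_4,e_5,e_6$ and by a direct link $e_7$. All links are scheduled in the only slot, so the delay of a path is its length. Writing $w_j=W_\cR(e_j)$, we have
\[
G_\cR(z)=z^{-6}\,(w_3z^2+w_0w_1w_2)\,(w_7z^2+w_4w_5w_6).
\]

Suppose that every node averages its inputs, which is the starting point suggested in \cite{DDS}. Then both factors equal $(z^2+1)/2$, and the MCN is not controllable. For $\cF=\{\varnothing\}$ the procedure of \cite{DDS} changes exactly one weight. Whichever weight it changes, one factor still vanishes at $\pm\mathrm i$. This is the case $a=b=0$ mentioned in Section \ref{secRelated}.

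With $w_j=t^{2^j}$ we obtain instead
\[
G_\cR(z)=t^{119}z^{-6}\,(tz^2+1)\,(t^{16}z^2+1).
\]
A failure that preserves connectivity leaves each factor unchanged or reduces it to one of its two terms. Hence every positive $t\neq1$ gives controllability under all such failures. Formula \eqref{eqW} with $\kappa=1$ selects $t=2$. The value $t=1.01$ also works, and keeps all weights between $1$ and $3.6$.

\section{Conclusions}

For a SISO plant and acyclic networks, the design of fault tolerant weights reduces to the inequality \eqref{eqKey}. The weights \eqref{eqW} prevent the cancellation of plant eigenvalues for every scheduling and every failure that preserves connectivity.

These weights grow doubly exponentially with the number of links, and a wide range of weights is costly in data rate \cite{SDDopt}. Corollary \ref{corNear} gives moderate weights, but no bound on how close they come to a cancellation. Finding moderate weights in closed form with such a bound is a natural next problem.

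\end{document}
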